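# Exact constants and the price of adaptation in estimating a non-smooth mode

Claude

*Autonomous unpublished manuscript*

**Abstract** We estimate the mode $\theta$ of a density $f$ on $\mathbb R^m$ from i.i.d. observations. It is assumed only that $\theta$ is a well separated maximum inside a known cube and that $c|x-\theta|^\rho\le f(\theta)-f(x)\le d|x-\theta|^\alpha$ near $\theta$. Herrmann and Ziegler bounded the order of the almost sure error of a suitably tuned kernel estimator. We determine the best possible error, including its constant. If $\alpha<\rho$ and the four parameters are known, it is $\sqrt{m/(2m+2)}\,r_n$, with an explicit $r_n$ of order $(\log n/n)^{\alpha/((2\alpha+m)\rho)}$. A single estimator without tuning parameters attains $r_n$ on all classes with $\alpha<\rho$. No estimator that attains the rate uniformly on each of these classes has a smaller uniform constant on any of them. For $m=1$, $\alpha=\rho$ and known $\rho$ and $c<d$, the best almost sure error has order $(\log\log n/n)^{1/(2\rho+1)}$, and we find its constant too.

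## 1 Introduction and assumptions

Since Parzen (1962), the usual way to estimate a mode has been to maximize a kernel density estimator. For smooth densities, even the exact almost sure behavior of this method is known (Mokkadem and Pelletier, 2003). Much less is known when nothing but the steepness of the peak is controlled.

Let $X_1,X_2,\dots$ be i.i.d. with density $f$ on $\mathbb R^m$, and let $|\cdot|$ be the Euclidean norm. Suppose that $\theta$ is interior to a known closed cube $I$, put $M=f(\theta)$, and assume

$$\sup\{f(x):x\in I,\ |x-\theta|>\epsilon\}<M\quad\text{for all }\epsilon>0,\tag{1}$$

$$c|x-\theta|^\rho\le M-f(x)\le d|x-\theta|^\alpha\quad\text{near }\theta,\tag{2}$$

where $0<\alpha\le\rho$ and $c,d>0$. Denote the class of these densities by $\mathcal F=\mathcal F(\alpha,\rho,c,d)$. For uniform statements we use the subclasses $\mathcal F_\delta$, whose union over $\delta>0$ is $\mathcal F$. They are defined by three requirements: $\delta\le M\le1/\delta$; the closed ball of radius $\delta$ about $\theta$ lies in $I$ and (2) holds on it; and $f\le M-c\delta^\rho$ on the rest of $I$.

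Conditions (1) and (2) are those of Herrmann and Ziegler (2004), who take $m=1$ and write $\tilde\rho$ for $\alpha$. For i.i.d. data and a bandwidth chosen according to $\alpha$, their main theorem gives the almost sure error bound

$$O\big((\log n/n)^{\alpha/((2\alpha+m)\rho)}\big).\tag{3}$$

They leave open whether this can be improved. Related bounds are due to Abraham, Biau and Cadre (2003).

The later optimality results known to us concern equal exponents. For $\alpha=\rho$ and compactly supported $f$, Arias-Castro, Qiao and Zheng (2022) extended a result of Donoho and Liu (1991). They showed that the minimax rate in probability is $n^{-1/(2\rho+m)}$ and that it can be attained without knowing $\rho$. Dasgupta and Kpotufe (2014) and Henneuse (2024) treat several modes, and Klemelä (2005) treats adaptation under smoothness assumptions. All these results are about orders of magnitude.

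Our aim is to find the exact error. For $\alpha<\rho$ put

$$\lambda=\frac{m(1-\alpha/\rho)}{2\alpha+m},\qquad Q=\int_{\mathbb R^m}(1-|w|^\alpha)_+^2\,dw,$$

$$h_n=\Big(\frac{2M\lambda\log n}{d^2Qn}\Big)^{1/(2\alpha+m)},\qquad t_n=dh_n^\alpha,\qquad r_n=(t_n/c)^{1/\rho}.$$

Then $r_n$ has the order in (3), and

$$nQt_n^2h_n^m=2M\lambda\log n,\qquad m\log(r_n/h_n)=\lambda\log n+O(\log\log n).\tag{4}$$

The meaning of (4) is that a spike of height $t_n$ and width $h_n$ can just be hidden on a plateau of diameter $r_n$. On the line,

$$r_n=c^{-1/\rho}\,d^{\frac1{(2\alpha+1)\rho}}\Big(\frac{(1+\alpha)(\rho-\alpha)}{2\alpha^2\rho}\cdot\frac{M\log n}{n}\Big)^{\frac{\alpha}{(2\alpha+1)\rho}}.$$

We say that an estimator $T_n$ *attains the constant* $\gamma$ on $\mathcal F$ if, for all $\delta,\eta>0$,

$$\lim_{N\to\infty}\ \sup_{f\in\mathcal F_\delta}P_f\big(|T_n-\theta|>(\gamma+\eta)r_n\text{ for some }n\ge N\big)=0.$$

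This implies $\limsup|T_n-\theta|/r_n\le\gamma$ a.s. for every $f\in\mathcal F$.

In Section 2 we show, for $\alpha<\rho$, that the best constant is $J_m=\sqrt{m/(2m+2)}$ when the parameters are known, and $1$ for estimators that adapt to them. Section 3 compares this with earlier work. Section 4 treats $\alpha=\rho$ on the line.

## 2 Main results

Write $L=\lceil\log n\rceil$ and $\ell=\log L$. Our estimators are computed by the formulas below at the sample sizes $N_k=\lceil\exp(k/\log k)\rceil$, for large $k$, and are kept constant in between. Since $N_{k+1}/N_k\to1$, it suffices to analyze them at these sizes. The letter $C$ denotes constants that do not depend on $n$.

Let $K_a$ be the probability density proportional to $(1-|w|^a)_+$. We use exponents and bandwidths from the sets

$$\mathcal A=\{j/L:1\le j\le L^2\},\qquad \mathcal H=\{h=e^{-j/L}:j\ge1,\ nh^m\ge L^7\}.$$

Let $[x]_h$ be a point of $(h/L)\mathbb Z^m$ nearest to $x$, and put

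$$\hat f_{a,h}(x)=\frac1{nh^m}\sum_{i\le n,\ X_i\in I}K_a\Big(\frac{[x]_h-X_i}{h}\Big).$$

With $g$ the largest element of $\mathcal H$ below $n^{-1/(2m)}$, define

$$\hat M=\frac1L+\max_{x\in I}\hat f_{1,g}(x),\qquad
\sigma_{a,h}(R)=\|K_a\|_2\Big(\frac{2\hat M\{m\log(1+R/h)+(m+9)\ell\}}{nh^m}\Big)^{1/2}.$$

The score of a point $x$ in a comparison over the distance $R$ is

$$S(x,R)=\max\{\hat f_{a,h}(x)-\sigma_{a,h}(R):\ a\in\mathcal A,\ h\in\mathcal H,\ h\le R/\ell\},$$

where $\max\emptyset=-\infty$. For distinct points of $\Gamma=I\cap n^{-1}\mathbb Z^m$, say that $y$ *beats* $x$ if $S(y,|x-y|)\ge S(x,|x-y|)$. Let $D(x)$ be the largest distance from $x$ to a point that beats it, or $0$ if there is none. Of any two points at least one beats the other, so

$$|x-y|\le\max\{D(x),D(y)\}.\tag{5}$$

Let $\hat\theta_n$ be a minimizer of $D$ on $\Gamma$. This estimator uses only the data and $I$. The selection rule is that of Birgé's (2006) T-estimators, and the scale-dependent penalty is modeled on Dümbgen and Spokoiny (2001).

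**Lemma 1** Fix a class $\mathcal F_\delta$. There are events $\Omega_n$ of probability $1-O(L^{-3})$, uniformly on this class, on which $M\le\hat M\le M+2/L$ and

$$|\hat f_{a,h}(x)-E\hat f_{a,h}(x)|\le\sigma_{a,h}(R)\tag{6}$$

for all $a\in\mathcal A$, $h\in\mathcal H$, $x\in I$ and $R\ge0$ with $|x-\theta|\le R+h$.

**Proof** For $z=[x]_h$ put $\xi=m\log(1+|z-\theta|/h)+(m+8)\ell$, which is $O(L)$. Since $f\le M$ on $I$, Bernstein's inequality gives

$$|\hat f_{a,h}(x)-E\hat f_{a,h}(x)|\le\|K_a\|_2\sqrt{\frac{2M\xi}{nh^m}}+\frac{\|K_a\|_\infty\,\xi}{nh^m}\tag{7}$$

with probability at least $1-2e^{-\xi}$. Here $\|K_a\|_\infty=O(L)$, and $\|K_a\|_2$ is bounded away from zero. As $nh^m\ge L^7$, the second term is $O(L^{-2})$ times the first.

For fixed $h$, divide the lattice points $z$ into $O(L)$ dyadic shells around $\theta$. Each shell contributes $O(L^m)$ to $\sum_z(1+|z-\theta|/h)^{-m}$. There are at most $L^4$ pairs $(a,h)$. Hence the event $\Omega_n$ that (7) holds for all $a,h,z$ fails with probability $O(L^{4+(m+1)-(m+8)})=O(L^{-3})$.

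We have $E\hat f_{1,g}\le M$ everywhere and $E\hat f_{1,g}(\theta)\ge M-Cg^\alpha$. On $\Omega_n$, therefore, $\hat M=M+(1+o(1))/L$. The excess of $\hat M$ over $M$ absorbs the second term of (7). Finally, $|x-\theta|\le R+h$ implies $1+|z-\theta|/h\le3(1+R/h)$, and $m\log3\le\ell$ for large $n$. This gives (6). $\square$

**Theorem 1** The estimator $\hat\theta_n$ attains the constant $1$ on $\mathcal F(\alpha,\rho,c,d)$ simultaneously for all $0<\alpha<\rho$ and $c,d>0$. If $\alpha=\rho$, then for each $f\in\mathcal F$,

$$\hat\theta_n-\theta=O\big(n^{-1/(2\rho+m)}(\log\log n)^2\big)\quad\text{a.s.}$$

**Proof** We work on $\Omega_n$ with $n$ large. All bounds are uniform on $\mathcal F_\delta$. Let $x^*\in\Gamma$ be nearest to $\theta$. Then $|x^*-\theta|\le\sqrt m/n$, which is at most $h$ and is $O(h/L)$ for every $h\in\mathcal H$.

Take $y\in\Gamma$ and put $R=|y-x^*|$. If $h\le R/\ell$, the kernel in $\hat f_{a,h}(y)$ is supported at distance at least $R-3h\ge(1-3/\ell)R$ from $\theta$. By (6),

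$$M-S(y,R)\ge c\min\{(1-3/\ell)R,\ \delta\}^\rho.\tag{8}$$

Suppose first that $\alpha<\rho$, and write $R=sr_n$ with $s\ge1$. Choose $a=\alpha+O(1/L)$ in $\mathcal A$ and $h=h_n(1+O(1/L))$ in $\mathcal H$. Then $h\le R/\ell$. With $q=\int K_\alpha(w)(1-|w|^\alpha)\,dw$ we have

$$\int|w|^\alpha K_\alpha(w)\,dw=1-q,\qquad \|K_\alpha\|_2^2=q^2/Q.$$

The first identity and (2) give

$$M-E\hat f_{a,h}(x^*)\le(1-q+C/\ell)\,t_n.$$

The second identity and (4) give

$$\sigma_{a,h}(0)\le Ct_n/\ell,\qquad \sigma_{a,h}(R)\le\{q+C(1+\log s)/\ell\}\,t_n.$$

At $x^*$, inequality (6) is available with $0$ in place of $R$. Adding the three bounds, we obtain

$$M-S(x^*,R)\le\{1+C(1+\log s)/\ell\}\,t_n.\tag{9}$$

Since $\log s=O(L)$, the right side of (9) is less than $c\delta^\rho$. Moreover $1+\log s\le Cs^\rho$. So for $s>1+\ell^{-1/2}$ it is also less than $(1-3/\ell)^\rho s^\rho t_n=c\{(1-3/\ell)R\}^\rho$. By (8), $y$ does not beat $x^*$. Thus

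$$D(x^*)\le(1+\ell^{-1/2})\,r_n\quad\text{on }\Omega_n.\tag{10}$$

If $\alpha=\rho$, take instead $a=1$, $h\sim(\ell/n)^{1/(2\rho+m)}$ and $R=sh$ with $s\ge\ell$. The same three terms now give $M-S(x^*,R)\le Ch^\rho(1+\log s)$. This is again smaller than the right side of (8), so $D(x^*)\le\ell h$.

In both cases (5) yields $|\hat\theta_n-x^*|\le D(x^*)$. Both assertions follow, because $\sum_k(\log N_k)^{-3}<\infty$. $\square$

When the parameters are known, (5) can be put to better use. Let $\hat r_n$ be $r_n$ with $\hat M$ in place of $M$. Let $\tilde\theta_n$ be the center of the smallest ball containing

$$\Sigma=\{x\in\Gamma:D(x)\le(1+\ell^{-1/2})\hat r_n\},$$

and put $\tilde\theta_n=\hat\theta_n$ if $\Sigma$ is empty.

**Theorem 2** For known $\alpha<\rho$, $c$ and $d$, the estimator $\tilde\theta_n$ attains the constant $J_m=\sqrt{m/(2m+2)}$ on $\mathcal F$.

**Proof** On $\Omega_n$ we have $r_n\le\hat r_n\le(1+o(1))r_n$. By (10), $x^*\in\Sigma$, and by (5), $\Sigma$ has diameter at most $(1+o(1))r_n$. Jung's (1901) theorem states that a set of diameter $1$ in $\mathbb R^m$ lies in a closed ball of radius $J_m$. Hence $|\tilde\theta_n-x^*|\le(J_m+o(1))r_n$, and we conclude as before. $\square$

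We turn to lower bounds. Fix $M>0$, a density $p\le M/2$ vanishing on $I$, and a closed ball $B$ in the interior of $I$ of volume at most $1/(3M)$. For measurable $u:B\to[-M/2,M/2]$ put

$$f_u=(M-u)1_B+\pi_up,\qquad \pi_u=1-\int_B(M-u)\ \ge\tfrac12.$$

Write $P_u$ for the law of the observations under $f_u$.

We need the following consequence of Taylor's formula. If two densities satisfy $f'/f\to1$ uniformly, and $\chi=\int(f'-f)^2/f$, then

$$E_{f'}\log\frac{f'}f=\big(\tfrac12+o(1)\big)\chi,\qquad E_f\log\frac{f'}f=-\big(\tfrac12+o(1)\big)\chi,\tag{11}$$

and $\log(f'/f)$ has second moment $O(\chi)$ under both densities.

For $\alpha<\rho$ and a fixed $\beta\in(0,1)$, define

$$t=c(\beta r_n)^\rho,\qquad h=(t/d)^{1/\alpha},\qquad \psi_z(x)=(t-d|x-z|^\alpha)_+ .$$

Given a ball $V$ of radius $\eta r_n$, with $\eta>0$ fixed, let $Z(V)$ be a maximal $2h$-separated subset of the concentric ball of half the radius. Since $h=o(r_n)$, the spikes $\psi_z$, $z\in Z(V)$, do not overlap and are supported in $V$. The next lemma is a version of the many-spikes argument from sup-norm estimation (Korostelev, 1993; Korostelev and Nussbaum, 1999).

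**Lemma 2** Let $V=V_n\subset B$ be such a ball, and let $v=v_n:B\to[0,M/2]$ satisfy $\sup_Vv\to0$. For samples of size $n$, the total variation distance between $P_v$ and the average of $P_{v-\psi_z}$ over $z\in Z(V)$ tends to zero.

**Proof** By (4), the set $Z=Z(V)$ has $n^{\lambda+o(1)}$ elements. We have $f_{v-\psi_z}=f_v+\psi_z-\mu p$, where $\mu=\int\psi_z$ satisfies $n\mu^2=O(h^m\log n)\to0$. Again by (4),

$$n\int\frac{(f_{v-\psi_z}-f_v)^2}{f_v}=(2\tau+o(1))\lambda\log n,\qquad \tau=\beta^{\rho(2+m/\alpha)}<1.$$

Let $\Lambda_z$ be the likelihood ratio of $P_{v-\psi_z}$ to $P_v$. Fix $\tau'\in(\tau,1)$ and put $\Lambda_z'=\Lambda_z1\{\Lambda_z\le n^{\tau'\lambda}\}$. By (11) and Chebyshev's inequality,

$$E_v\Lambda_z'=P_{v-\psi_z}(\Lambda_z\le n^{\tau'\lambda})\to1$$

uniformly in $z$. Also $E_v\Lambda_z'^2\le n^{\tau'\lambda}=o(|Z|)$, and for $z\ne z'$,

$$E_v\Lambda_z'\Lambda_{z'}'\le E_v\Lambda_z\Lambda_{z'}=(1+\mu^2/\pi_v)^n\to1.$$

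So the average of the $\Lambda_z'$ tends to $1$ in $L^2(P_v)$. The average of the nonnegative differences $\Lambda_z-\Lambda_z'$ has mean $o(1)$. Hence the average of the $\Lambda_z$ tends to $1$ in $L^1(P_v)$. $\square$

An almost sure bound such as (3) is a statement about a fixed density, and so is our first lower bound.

**Theorem 3** Let $\alpha<\rho$ and $c,d,M>0$.

(a) For every sequence of estimators $T_n$ there is an $f\in\mathcal F$, not depending on $n$, with $f(\theta)=M$ and

$$\limsup_{n\to\infty}|T_n-\theta|/r_n\ge J_m\quad\text{a.s.}$$

(b) Let $T_n$ maximize over $I$ a kernel density estimator with a nonnegative, compactly supported, Hölder continuous kernel and a deterministic bandwidth $b_n\asymp(\log n/n)^{1/(2\alpha+m)}$. Then (a) holds with $1$ in place of $J_m$.

**Proof** Take $B$ so small that $c(2s)^\rho\le ds^\alpha\le M/2$ for $s\le\operatorname{diam}B$. Let $\mathcal X$ consist of the pairs $(\theta,u)$ with $\theta$ interior to $B$ and

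$$c|x-\theta|^\rho\le u(x)\le d|x-\theta|^\alpha\quad\text{on }B.$$

For such pairs $f_u\in\mathcal F$. Identify functions that agree a.e., and use the metric $|\theta-\theta'|+\|u-u'\|_1$. Allowing all $\theta\in B$ would give a complete space, of which $\mathcal X$ is an open subset. So Baire's theorem holds in $\mathcal X$.

Fix an integer $N\ge2$ and a number $\gamma>0$, with $\gamma<J_m$ in case (a) and $\gamma<1$ in case (b). Put

$$\phi(\theta,u)=P_u(|T_k-\theta|\le\gamma r_k\text{ for all }k\ge N).$$

Given $(\theta,u)$ and $\epsilon>0$, there are $N'$ and $\epsilon'>0$ such that the event

$$G=\{|T_k-\theta|\le\gamma r_k+\epsilon'\text{ for }N\le k\le N'\}$$

has $P_u(G)\le\phi(\theta,u)+\epsilon$. Since $P_{u'}(G)$ is continuous in $u'$, this shows that $\phi$ is upper semicontinuous. We shall prove

$$\liminf_{(\theta',u')\to(\theta,u)}\phi(\theta',u')\le\frac m{m+1}\,\phi(\theta,u).\tag{12}$$

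It follows from (12) that $\phi$ has infimum $0$ on every nonempty open set. The sets $\{\phi<1/j\}$ are then open and dense. By Baire's theorem, some pair has $\phi=0$ for all $N$ and all admissible rational $\gamma$, which is the assertion.

To prove (12), assume $\theta=0$. Choose $\beta<1$ and a small $\eta>0$ with $\gamma+\eta<J_m(\beta-2\eta)$ in case (a), and $\gamma+\eta<\beta-4\eta$ in case (b). Let $y_0,\dots,y_m$ be the vertices of a regular simplex centered at $0$ with side $(\beta-2\eta)r_n$. Let $V_i$ be the ball of radius $\eta r_n$ about $y_i$, and put $V=\bigcup V_i$ and $Z=\bigcup Z(V_i)$. The set $V$ has diameter $\beta r_n$.

For $x\in B\setminus V$ and large $n$, the interval

$$\Big[\max_{z\in Z}c|x-z|^\rho,\ \min_{z\in Z}d|x-z|^\alpha\Big]$$

is nonempty. Indeed, $s=\min_z|x-z|\ge\eta r_n/2$ and $\max_z|x-z|\le s+r_n$. The claim follows from the choice of $B$ if $s\ge r_n$, and from $\alpha<\rho$ otherwise. Let $v(x)$ be the right endpoint of this interval if $|x|\le\sqrt{r_n}$, and its point nearest to $u(x)$ otherwise. On $V$ put $v=t$.

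For $z\in Z$, the function $v-\psi_z$ equals $\min(t,d|x-z|^\alpha)$ on $V$ and $v$ elsewhere. Since $c|x-z|^\rho\le t$ on $V$, we have $(z,v-\psi_z)\in\mathcal X$. By dominated convergence $\|v-u\|_1\to0$, so these pairs tend to $(0,u)$ uniformly in $z$.

Put $H_i=\{|T_n-y_i|\le(\gamma+\eta)r_n\}$. We claim that $P_v(\bigcap_iH_i)\to0$. In case (a) the intersection is empty, because the smallest ball containing the simplex has radius $J_m(\beta-2\eta)r_n$.

In case (b), Bernstein's inequality on a grid of polynomially small mesh shows that, under $P_v$, the kernel estimator is within $O_P(t_n)$ of its mean, uniformly on $I$. That mean is $M-t$ at $y_0$. On the other hand $\inf_{B\setminus V}v/t_n\to\infty$, the density is at most $M/2$ outside $B$, and $b_n=o(r_n)$. So with probability tending to one, $T_n$ lies within $2\eta r_n$ of one vertex. It is then at distance at least $(\beta-4\eta)r_n$ from the others, which proves the claim.

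For large $n$ and $z\in Z(V_i)$ we have $\phi(z,v-\psi_z)\le P_{v-\psi_z}(G\cap H_i)$. Averaging over $z$ and $i$ and applying Lemma 2, we obtain

$$\min_{z\in Z}\phi(z,v-\psi_z)\le\frac1{m+1}\sum_{i=0}^mP_v(G\cap H_i)+o(1)\le\frac m{m+1}P_v(G)+o(1).$$

Now $P_v(G)\to P_u(G)\le\phi(0,u)+\epsilon$, and (12) follows. $\square$

It remains to show that the gap between Theorems 1 and 2 cannot be avoided. Call $T_n$ *rate adaptive* if, for all $\alpha'<\rho'$ and $\delta>0$,

$$T_n-\theta=O_P\big((\log n/n)^{\alpha'/((2\alpha'+m)\rho')}\big)\quad\text{uniformly on }\mathcal F_\delta(\alpha',\rho',1,1).$$

By Theorem 1, $\hat\theta_n$ is rate adaptive.

**Theorem 4** Let $T_n$ be rate adaptive. For all $\alpha<\rho$ and $c,d>0$ there is a $\delta>0$ such that, for every $\gamma<1$,

$$\sup_{f\in\mathcal F_\delta(\alpha,\rho,c,d)}P_f(|T_n-\theta|>\gamma r_n)\to1.$$

**Proof** Choose $\alpha'\in(\alpha,\rho)$, and then $\rho'>\rho$ so close to $\rho$ that

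$$\frac{\alpha'}{(2\alpha'+m)\rho'}>\frac{\alpha}{(2\alpha+m)\rho}.$$

Put the origin at the center of $B$. Take $B$ of diameter at most $1$, and so small that for $s\le\operatorname{diam}B$,

$$c(2s)^\rho\le s^{\alpha'},\qquad 2(2s)^{\alpha'}\le ds^\alpha\le M/2.$$

Choose $\beta<1$ and $\eta>0$ with $\beta-5\eta>\max(\gamma,0)$. Let $V$ be a ball of radius $\eta r_n$ whose center has norm $(\beta-3\eta)r_n$. Put $v=r_n^{\rho'}$ on $V$ and $v(x)=|x|^{\alpha'}$ on $B\setminus V$.

For large $n$ we have $|x|^{\rho'}\le v(x)\le|x|^{\alpha'}$ on $B$. So $f_v$ has mode $0$ and lies in a fixed class $\mathcal F_{\delta'}(\alpha',\rho',1,1)$. Rate adaptivity gives $P_v(|T_n|\le\eta r_n)\to1$. By Lemma 2 there are points $z=z_n\in Z(V)$ with

$$P_{v-\psi_z}(|T_n|\le\eta r_n)\to1.\tag{13}$$

On $B$, write $f_{v-\psi_z}=M'-u$ with $M'=M+t-r_n^{\rho'}$. We check that $cs^\rho\le u(x)\le ds^\alpha$ for large $n$, where $s=|x-z|$. On $V$ this is clear, since there $u=\min(t,ds^\alpha)$ and $s\le\beta r_n$. Off $V$ we have

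$$u(x)=|x|^{\alpha'}+t-r_n^{\rho'},\qquad s\ge\eta r_n/2,\qquad r_n^{\rho'}=o(t).$$

For the upper inequality, $u\le2(2s)^{\alpha'}\le ds^\alpha$ if $s\ge r_n$, while $u=O(r_n^{\alpha'})=o(s^\alpha)$ if $s<r_n$. For the lower inequality, use $|z|\le(\beta-2\eta)r_n$ and distinguish three cases.

- If $|x|\le\eta r_n$, then $cs^\rho\le c\{(\beta-\eta)r_n\}^\rho\le t-r_n^{\rho'}$.
- If $\eta r_n<|x|\le r_n$, then $cs^\rho=O(r_n^\rho)=o(|x|^{\alpha'})$.
- If $|x|>r_n$, then $cs^\rho\le c(2|x|)^\rho\le|x|^{\alpha'}$.

Thus $f_{v-\psi_z}$ has mode $z$ and lies in $\mathcal F_\delta(\alpha,\rho,c,d)$, with $\delta$ independent of $n$ and $\gamma$. On the event in (13), $|T_n-z|\ge(\beta-5\eta)r_n$. Since $M'\to M$, replacing $M$ by $M'$ changes $r_n$ only by a factor $1+o(1)$. This proves the theorem. $\square$

**Remarks** (a) By Theorems 1–4, adaptation over the classes with $\alpha<\rho$ multiplies the best uniform error by exactly $1/J_m=\sqrt{2+2/m}$. On the line the factor is $2$.

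(b) The proof of Theorem 4 uses only one competing class. Its densities depend on $n$, so that, unlike Theorem 3, it is a statement about uniform performance.

## 3 Brief discussion

(a) For $\alpha<\rho$, Theorem 3 shows that the rate (3), logarithm included, cannot be improved under the assumptions of Herrmann and Ziegler (2004). Their estimator can be improved. In the worst case over $\mathcal F$, the estimator $\hat\theta_n$ needs no tuning and does at least as well as every kernel estimator in Theorem 3(b), even one designed with knowledge of all the parameters. On the line, $\tilde\theta_n$ has at most half the worst-case asymptotic error of such an estimator. For $\alpha=1$ and $\rho=2$, halving $r_n$ would otherwise take about $64$ times as many observations.

(b) The kernels $K_a$ come from the theory of exact sup-norm constants (Korostelev, 1993; Donoho, 1994; Korostelev and Nussbaum, 1999). Lepski (1993) obtained an exact constant for the *size* of the maximum of a signal. Two further features appear for its location. Only the positions on a plateau of diameter $r_n$ compete, which produces the factor $1-\alpha/\rho$ in $\lambda$. The data also confine the mode only to a set of given diameter, which produces Jung's constant.

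(c) For $\alpha=\rho$, Theorem 1 improves the almost sure bound (3). In probability it is weaker than the bound of Arias-Castro et al. (2022) by a power of $\log\log n$. The next section gives the exact almost sure error on the line for known parameters.

(d) The theorem of Herrmann and Ziegler also covers dependent data, given a bound on the stochastic error, whereas our results need independence. Our statements are asymptotic, and the lower order terms vanish slowly. We make no claim about computational cost or small samples.

## 4 Extension to equal exponents

Let $m=1$, $\alpha=\rho$ and $c<d$. Then $\lambda=0$, and the normalization changes. In this section

$$r_n=\Big(\frac{4M\log\log n}{Wn}\Big)^{1/(2\rho+1)},\qquad W=W(c,d)=\int(c|w-1|^\rho-d|w|^\rho)_+^2\,dw.$$

The integrand has compact support because $c<d$. For a cusp, that is for $\rho=1$, one finds $W=2c^3d/\{3(d^2-c^2)\}$.

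**Theorem 5** Let $m=1$, $\alpha=\rho$ and $c<d$.

(a) There is an estimator $T_n$, depending on $\rho,c,d$, with $\limsup|T_n-\theta|/r_n\le1/2$ a.s. for every $f\in\mathcal F$.

(b) For every sequence of estimators $T_n$ and every $\gamma<1/2$ there is a fixed $f\in\mathcal F$ with $\limsup|T_n-\theta|/r_n\ge\gamma$ a.s.

**Proof of (a)** We use a linear test built from the gap between two envelopes, in the spirit of Donoho and Liu (1991). Put

$$\psi_{x,y}(w)=(c|w-y|^\rho-d|w-x|^\rho)_+,\qquad R=|x-y|.$$

The functions $\psi_{x,y}$ and $\psi_{y,x}$ are mirror images and have product zero. They are bounded by $CR^\rho$, vanish at distance more than $CR$ from $x$, and have squared $L^2$ norm $WR^{2\rho+1}$.

Let $\kappa=\max(1,1/\rho)$ and $\Delta=\ell^{-\kappa}(\ell/n)^{1/(2\rho+1)}$. The candidates are the points of $\Delta\mathbb Z$ within $1/L$ of $\hat\theta_n$. Say now that $y$ beats $x$ if

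$$\sum_{i\le n}(\psi_{x,y}-\psi_{y,x})(X_i)\le0.$$

Let $\hat r_n$ be $r_n$ with $\hat M$ in place of $M$. Let $\Sigma$ be the set of candidates not beaten by any candidate at distance more than $(1+\ell^{-1/2})\hat r_n$. As in (5), its diameter is at most that number. Take for $T_n$ the midpoint of the extreme points of $\Sigma$, or $\hat\theta_n$ if $\Sigma$ is empty. As before, the estimator is updated only at the sizes $N_k$.

Let $x\in\Delta\mathbb Z$ be nearest to $\theta$. By Lemma 1 and Theorem 1, almost surely for large $k$, the point $x$ is a candidate and $r_n\le\hat r_n\le(1+o(1))r_n$. It therefore suffices to show that, eventually, $x$ is beaten by no $y\in\Delta\mathbb Z$ with $R=sr_n\le2/L$ and $s>1+\ell^{-1/2}$.

For such $y$ and large $n$, condition (2) holds on the support of $\Psi=\psi_{x,y}-\psi_{y,x}$. On this support $|w-\theta|^\rho=|w-x|^\rho+O(R^\rho/\ell)$, by the choice of $\Delta$. Since $\int\Psi=0$,

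$$\begin{aligned}
E\Psi(X_1)&=\int(\psi_{y,x}-\psi_{x,y})(M-f)\\
&\ge\int\psi_{y,x}(w)\,c|w-x|^\rho dw-\int\psi_{x,y}(w)\,d|w-x|^\rho dw-CR^{2\rho+1}/\ell\\
&\ge(1-C/\ell)\,WR^{2\rho+1}.
\end{aligned}$$

In the last step, reflection turns the first integral into $\int\psi_{x,y}(w)\,c|w-y|^\rho dw$. We also have $E\Psi(X_1)^2\le2MWR^{2\rho+1}$ and $\|\Psi\|_\infty=O(L^{-\rho})$. By Bernstein's inequality,

$$P(y\text{ beats }x)\le\exp\Big\{-(1-C/\ell)\frac{nWR^{2\rho+1}}{4M}\Big\}\le e^{-(\ell-C)s}.$$

On either side of $x$, the values of $s$ form an arithmetic progression with step of order $\ell^{-\kappa}$. The sum over $y$ is therefore $O(\ell^\kappa e^{-\ell-\sqrt\ell})$. At $n=N_k$ this is $O(1/(k\log^2k))$, and the Borel–Cantelli lemma applies.

**Proof of (b)** We nest infinitely many two-point problems in one density. Choose $\beta<1$ with $\beta>\max(2\gamma,0)$. Then choose $c<c'<d'<d$ such that $W'=W(c',d')$ satisfies

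$$\tau=\beta^{2\rho+1}W'/W<1.$$

This is possible since $W(c,d)$ is continuous. Define

$$A(w)=c'\max_\pm|w\pm\tfrac12|^\rho,\qquad U(w)=d'\min_\pm|w\pm\tfrac12|^\rho,\qquad F_0=\tfrac12(A+U).$$

For $e=\pm1$, let $F_e(w)$ be the point of $[c'|w-e/2|^\rho,\ d'|w-e/2|^\rho]$ nearest to $F_0(w)$. Then $|F_e-F_0|=(A-U)_+/2$. This function has compact support and squared $L^2$ norm $W'/2$.

For $k\ge k_0$, with $k_0$ large, put $n_k=k!$, $s_k=\beta r_{n_k}$ and $R_k=\sqrt{s_ks_{k-1}}$. Then $s_k=o(R_k)$ and $R_{k+1}=o(s_k)$. Given signs $\omega=(\omega_k)_{k\ge k_0}$, start from an interior point $\theta_{k_0-1}$ of $I$ and define

$$\theta_k=\theta_{k-1}+\omega_ks_k/2,\qquad \theta=\lim\theta_k,\qquad B_k=[\theta_{k-1}-R_k,\ \theta_{k-1}+R_k].$$

The intervals $B_k$ decrease to $\{\theta\}$. On $B=B_{k_0}$, put $u_\omega(\theta)=0$ and

$$u_\omega(x)=s_k^\rho F_{\omega_k}\big((x-\theta_{k-1})/s_k\big)\quad\text{for }x\in B_k\setminus B_{k+1}.$$

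On this set $u_\omega(x)$ lies between $c'|x-\theta_k|^\rho$ and $d'|x-\theta_k|^\rho$. Also $|x-\theta_k|\ge R_{k+1}$ there, while $|\theta-\theta_k|\le s_{k+1}=o(R_{k+1})$. Hence $f_{u_\omega}\in\mathcal F$ if $k_0$ is large.

Let $v_k$ equal $s_k^\rho F_0((x-\theta_{k-1})/s_k)$ on $B_k$ and $u_\omega$ elsewhere. It depends only on the signs $\omega_j$ with $j<k$. On $B_{k+1}$, the function $u_\omega$ differs from $s_k^\rho F_{\omega_k}((x-\theta_{k-1})/s_k)$ by $O(R_{k+1}^\rho)$. Therefore

$$\|u_\omega-v_k\|_2^2=(1+o(1))\,s_k^{2\rho+1}W'/2.$$

The change in the mass outside $B$ has square at most $2R_k\|u_\omega-v_k\|_2^2$, which is negligible. Since $\log\log n_k\sim\log k$, we obtain, uniformly in $\omega$,

$$n_k\int\frac{(f_{u_\omega}-f_{v_k})^2}{f_{v_k}}=(2\tau+o(1))\log k.$$

This has two consequences. First, $n_{k-1}=n_k/k$, so for $n_{k-1}$ observations the total variation distance between $P_{u_\omega}$ and $P_{v_k}$ is $o(1)$. Second, by (11) and Chebyshev's inequality, the likelihood ratio of $n_k$ observations exceeds $1/k$ with $P_{v_k}$-probability $1-o(1)$. So every event $H$ determined by these observations satisfies

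$$P_{u_\omega}(H)\ge k^{-1}\{P_{v_k}(H)-o(1)\}.\tag{14}$$

Now let the $\omega_k$ be independent fair signs, and let $\mathbf P$ be the joint law of the signs and the data. Put $\hat\omega_k=1$ if $T_{n_k}\ge\theta_{k-1}$, and $\hat\omega_k=-1$ otherwise. Fix $k_1\ge k_0$, and let

$$G_k=\{\hat\omega_j=\omega_j\text{ for }k_1\le j\le k\}.$$

None of $v_k$, $G_{k-1}$ and $\hat\omega_k$ depends on $\omega_k$. Apply (14) to $H=G_{k-1}\cap\{\hat\omega_k\ne\omega_k\}$, average over the signs, and use the total variation bound for $G_{k-1}$. This gives

$$\mathbf P(G_{k-1}\setminus G_k)\ge k^{-1}\{\tfrac12\mathbf P(G_{k-1})-o(1)\}.$$

The left sides are summable and $\mathbf P(G_k)$ is decreasing, so $\mathbf P(G_k)\to0$. As $k_1$ was arbitrary, $\hat\omega_k\ne\omega_k$ for infinitely many $k$, almost surely. For each such $k$,

$$|T_{n_k}-\theta|\ge s_k/2-s_{k+1}=(\beta/2-o(1))\,r_{n_k}.$$

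By Fubini's theorem, $f=f_{u_\omega}$ has the required property for almost every $\omega$. $\square$

For equal exponents we have not determined the exact constant when $m\ge2$, when $c=d$, or when the parameters are unknown.
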